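# Sharp Lower Bounds for the AOR Method on M-Matrices under Sign-Preserving Column Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eliminating the first column of a nonsingular M-matrix, wholly or in part, is known not to slow down the AOR method with $0\le\gamma\le1$ and $0<\omega\le1$. We bound how much it can gain. Let $A$ be a nonsingular M-matrix with unit diagonal, let $P$ differ from the identity only in its first $k$ columns, and let $PA$ be a nonsingular M-matrix. We prove that the spectral radii $\rho$ and $\tilde\rho$ before and after preconditioning satisfy $1-\tilde\rho\le(1-\rho^K)/d$, where $d$ is the smallest principal minor of order $k+1$ containing the leading $k\times k$ block. We find the best constant $K$ for every $k$ and $\gamma$. It is $k+1$ for the Jacobi method and $k+\sqrt{k^2+1}$ for the Gauss-Seidel method. For $k$ steps of Gaussian elimination we also find the exact range of the pair of spectral radii in the limit $d\to1$. An example shows that the bound does not extend to H-matrices.

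## 1. Introduction

Nonsingular M-matrices arise from discretized elliptic equations, Markov chains and complementarity problems, and they are the main setting in which stationary iterations can be compared (see [1, 2]). Consider

$$Ax=b, \tag{1.1}$$

where $A=(a_{ij})$ is an $n\times n$ nonsingular M-matrix with unit diagonal. Write a matrix with nonzero diagonal entries as $Z=D-L-U$, with $D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular. Its AOR iteration matrix [3] is

$$T_{\gamma,\omega}(Z)=(D-\gamma L)^{-1}\left[(1-\omega)D+(\omega-\gamma)L+\omega U\right]. \tag{1.2}$$

Throughout, $0\le\gamma\le1$ and $0<\omega\le1$. The choices $(\gamma,\omega)=(0,1)$ and $(1,1)$ give the Jacobi and Gauss-Seidel methods. For a preconditioner $P$ we put

$$\rho=\rho(T_{\gamma,\omega}(A)),\qquad \tilde\rho=\rho(T_{\gamma,\omega}(PA)).$$

Milaszewicz [4] showed that eliminating a column improves the Jacobi and Gauss-Seidel iterations. Hadjidimos, Noutsos and Tzoumas [5] introduced the weighted form

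$$P=I+S_\alpha,\qquad S_\alpha=-\sum_{i=2}^n\alpha_i a_{i1}e_ie_1^T,\qquad 0\le\alpha_i\le1. \tag{1.3}$$

In 2010, Liu and Chen [6] studied (1.3) for the AOR method. For irreducible $A$, weights in $(0,1)$, $\gamma\le\omega$ and $\gamma<1$, their comparison theorem gives $\tilde\rho<\rho<1$. They also treated $\alpha_i=1$ (see also [7]) and proved convergence for H-matrices.

Elimination of a block was considered by Alanelli and Hadjidimos [8]. Comparison theorems for general nonnegative preconditioners are given in [9, 10] and, most comprehensively, by Song [11]. These theorems say which of two spectral radii is smaller. To our knowledge, no sharp bound on the size of the improvement has been published for (1.3).

In this paper we give such a bound, for any number $k$ of leading columns, $1\le k<n$. Put

$$d_k(A)=\min_{i>k}\det A[\{1,\dots,k,i\}]\in(0,1], \tag{1.4}$$

where $A[\cdot]$ denotes a principal submatrix. Let $K=K_k(\gamma)$ be the solution $\kappa\ge1$ of

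$$f_\gamma(\kappa):=(1-\gamma)(\kappa-1)+\int_0^1\min\{\kappa-1,\gamma\kappa s\}\,ds=k. \tag{1.5}$$

We prove that if $P-I$ vanishes outside its first $k$ columns and $PA$ is a nonsingular M-matrix, then

$$1-\tilde\rho\ \le\ \frac{1-\rho^{K}}{d_k(A)}\ \le\ \frac{K}{d_k(A)}\,(1-\rho). \tag{1.6}$$

For no $k,\gamma,\omega$ can $K$ be replaced by a smaller constant. Since $f_0(\kappa)=\kappa-1$, $f_1(\kappa)=(\kappa^2-1)/(2\kappa)$, and $f_\gamma(2)=1$ exactly when $\gamma\le1/2$, we have

$$K_k(0)=k+1,\qquad K_k(1)=k+\sqrt{k^2+1},\qquad K_1(\gamma)=2\iff\gamma\le\tfrac12. \tag{1.7}$$

For the preconditioner (1.3), with $\delta=\max_{i\ge2}a_{i1}a_{1i}$, inequality (1.6) reads

$$\tilde\rho\ \ge\ \frac{\rho^{K}-\delta}{1-\delta}.$$

The best exponent is $2$ for $\gamma\le1/2$ and rises to $1+\sqrt2$ at $\gamma=1$. For $k$ columns the best constant grows only linearly in $k$, whereas iterating the one-column bound would give exponential growth.

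Section 2 collects the tools. Section 3 proves a stronger form of (1.6). Section 4 shows that this stronger form is the exact lower boundary of the attainable spectral radii as $d_k(A)\to1$. Section 5 discusses H-matrices and weights larger than one, and Section 6 gives numerical examples.

## 2. Preliminaries

Inequalities and absolute values of matrices and vectors are entrywise. The notation $x>0$ means that every entry is positive, and $\mathbf 1$ is the vector of ones. We write $X=X_D+X_L+X_U$ for the diagonal, strictly lower and strictly upper triangular parts of $X$.

**Definition 2.1.** A *Z-matrix* is a real square matrix with nonpositive off-diagonal entries. From now on, an *M-matrix* is a nonsingular Z-matrix with nonnegative inverse. A real matrix $Z$ is an *H-matrix* if $\langle Z\rangle=|Z_D|-|Z_L|-|Z_U|$ is an M-matrix.

**Definition 2.2.** A real matrix $P$ is a *$k$-column preconditioner* if $P-I$ vanishes outside its first $k$ columns. It is *admissible* for $A$ if $PA$ is an M-matrix.

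**Lemma 2.3** (see [1, 2]). *Let $Z$ be a Z-matrix.*

(a) *$Z$ is an M-matrix if and only if $Zx>0$ for some $x>0$.*

(b) *If $Z=M-Q$, where $M$ is an M-matrix and $Q\ge0$, then $Z$ is an M-matrix if and only if $\rho(M^{-1}Q)<1$.*

(c) *For any partition with a square leading block, $Z$ is an M-matrix if and only if that block and its Schur complement are M-matrices.*

(d) *If $Z$ is an M-matrix, then so are its principal submatrices, and $0<\det Z\le\prod_i z_{ii}$.*

**Lemma 2.4** (Kingman [12]). *If $W$ is the entrywise geometric mean of nonnegative square matrices $W_1,\dots,W_k$, then $\rho(W)\le\prod_m\rho(W_m)^{1/k}$.*

**Lemma 2.5** (Chebyshev's inequality). *If the real functions $\phi$ and $\psi$ on $[0,1]$ are both nondecreasing or both nonincreasing, then $\int_0^1\phi\int_0^1\psi\le\int_0^1\phi\psi$.*

By Lemma 2.3(a), a $k$-column preconditioner $P\ge I$ is admissible as soon as $PA$ is a Z-matrix. This includes (1.3). It also includes $k$ steps of Gaussian elimination, whose result we denote by $\overline A$. We write $\widehat A$ for the Schur complement of the leading $k\times k$ block of $A$.

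For a Z-matrix $Z$ with positive diagonal, put $\rho_\gamma(Z)=\rho(T_{\gamma,1}(Z))$. This number is unchanged by positive row scalings. Since $T_{\gamma,1}(Z)\ge0$ and $T_{\gamma,\omega}=(1-\omega)I+\omega T_{\gamma,1}$,

$$\rho(T_{\gamma,\omega}(Z))=1-\omega+\omega\rho_\gamma(Z). \tag{2.1}$$

The matrix $\overline A$ is block upper triangular, with an upper triangular leading block and trailing block $\widehat A$. Hence $\rho_\gamma(\overline A)=\rho_\gamma(\widehat A)$.

For $0<\lambda\le1$ define

$$p(\lambda)=\gamma+\frac{1-\gamma}{\lambda},\qquad X^{[\lambda]}=X_D+p(\lambda)X_L+\lambda^{-1}X_U.$$

The function $p$ is nonincreasing, $1\le p(\lambda)\le1/\lambda$, and $\lambda p(\lambda)=1-\gamma(1-\lambda)$. The next lemma is the classical device behind the Stein-Rosenberg theorem [2].

**Lemma 2.6.** *Let $Z$ be a Z-matrix with positive diagonal, and let $0<\lambda\le1$. Then $\rho_\gamma(Z)<\lambda$ if and only if $Z^{[\lambda]}$ is an M-matrix. If $Z=I-X$ with $X\ge0$, this is equivalent to $\rho(X^{[\lambda]})<1$.*

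*Proof.* Apply Lemma 2.3(b) to $Z^{[\lambda]}=(D-\gamma L)-\lambda^{-1}[(1-\gamma)L+U]$ and to $Z^{[\lambda]}=I-X^{[\lambda]}$. □

## 3. Lower Bounds for M-Matrices

For $0<\mu,\nu<1$ define

$$\sigma(\mu,\nu)=p(\mu)\,\nu\int_0^1\max\left\{\frac1{1-\gamma(1-\nu)s},\ \frac1{\mu\,p(\nu)}\right\}ds. \tag{3.1}$$

**Lemma 3.1.** *Let $0<\mu<1$.*

(a) *$\sigma(\mu,\nu)$ is strictly increasing in $\nu$, and there is a unique $\Phi(\mu)=\Phi_{k,\gamma}(\mu)\in(0,\mu)$ with*

$$\sigma(\mu,\Phi(\mu))=\mu^k. \tag{3.2}$$

*The function $\Phi$ is continuous on $(0,1)$.*

(b) *The quotient $(1-\sigma(\mu,\nu))/(1-\nu)$ is nonincreasing in $\nu$.*

*Proof.* For $0\le s<1$ put

$$\psi_1(\nu)=\frac{\nu}{1-\gamma s+\gamma s\nu},\qquad\psi_2(\nu)=\frac{\nu}{\mu p(\nu)},\qquad\psi=p(\mu)\max\{\psi_1,\psi_2\},$$

so that $\sigma=\int_0^1\psi\,ds$.

(a) Both $\psi_1$ and $\psi_2$ are strictly increasing, are at most $1/\mu$, and tend to $0$ with $\nu$. Hence $\sigma$ is strictly increasing and tends to $0$ with $\nu$. Also $\sigma(\mu,\mu)\ge p(\mu)\psi_2(\mu)=1$. The assertions follow from these facts and the joint continuity of $\sigma$.

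(b) The function $\psi$ is continuous and piecewise smooth in $\nu$. It suffices to show that $\psi+(1-\nu)\psi'\ge1$ on each piece, since then $(1-\psi)/(1-\nu)$ is nonincreasing.

As $\psi_1$ is concave and $\psi_1(1)=1$, we have $\psi_1+(1-\nu)\psi_1'\ge1$. As $\psi_2/\nu$ is nondecreasing, we have $\psi_2'\ge\psi_2/\nu$. Thus, wherever $\psi_2\ge\psi_1$,

$$\psi_2+(1-\nu)\psi_2'\ge\psi_2/\nu\ge\psi_1/\nu\ge1.$$

Since $p(\mu)\ge1$, the claim follows. □

We put $\Phi(0)=0$. For $\gamma=0$ we have $\Phi(\mu)=\mu^{k+1}$. For $\gamma=1$, the number $\nu=\Phi(\mu)$ is the root in $(0,\mu)$ of

$$\nu\left(\frac1\mu-1+\log\frac\mu\nu\right)=\mu^k(1-\nu).$$

**Lemma 3.2.** *Equation (1.5) has a unique solution $K$, and $K\ge2$. Moreover,*

$$\Phi(\mu)\ge\mu^K\quad(0\le\mu<1),\qquad\lim_{\mu\to1}\frac{1-\Phi(\mu)}{1-\mu}=K.$$

*Proof.* The function $f_\gamma$ is continuous, strictly increasing and unbounded on $[1,\infty)$, and $f_\gamma(2)\le1$. This proves the first assertion.

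For $\gamma=0$ or $\mu=0$ the inequality is an equality. Otherwise write $\mu=e^{-t}$ and $\nu=\mu^K$, and define $x>0$ and $\gamma'>0$ by

$$1-\gamma(1-\nu)=e^{-x},\qquad x=\gamma'Kt.$$

Since $1-\gamma+\gamma\nu\ge\nu^\gamma$, we have $\gamma'\le\gamma$. Further, $p(\nu)=e^{(1-\gamma')Kt}$, and $p(\mu)^K\le p(\nu)$ by convexity. Hence

$$p(\mu)/p(\nu)\le e^{-(1-\gamma')(K-1)t}.$$

Substitute $1-\gamma(1-\nu)s=e^{-x(1-u)}$ in (3.1), and put $m(u)=\min\{xu,(K-1)t\}$. Both $m(u)$ and $xu-m(u)$ are nondecreasing. Lemma 2.5 and then Jensen's inequality give

$$\sigma(\mu,\nu)=\frac{p(\mu)}{p(\nu)}\cdot\frac{\int_0^1e^{xu-m(u)}du}{\int_0^1e^{xu}du}\le\frac{p(\mu)}{p(\nu)}\left(\int_0^1e^{m(u)}du\right)^{-1}\le e^{-tf_{\gamma'}(K)}.$$

By (1.5),

$$f_{\gamma'}(K)-f_\gamma(K)\ge(\gamma-\gamma')(K-1-K/2)\ge0.$$

Thus $\sigma(\mu,\mu^K)\le\mu^k$, which means that $\Phi(\mu)\ge\mu^K$.

For fixed $\kappa\ge1$, expanding (3.1) at $t=0$, uniformly in $s$, gives

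$$\sigma(e^{-t},e^{-\kappa t})=1-tf_\gamma(\kappa)+O(t^2).$$

If $\kappa<K$, this exceeds $e^{-kt}$ for small $t>0$. Hence $\mu^K\le\Phi(\mu)<\mu^\kappa$ for $\mu$ near $1$, and the limit follows. □

The next lemma reduces the problem to complete elimination. For (1.3) it is a comparison of the kind found in [4, 5]. We include a proof in the generality that we need.

**Lemma 3.3.** *Let $A$ be an M-matrix, and let $P$ be a $k$-column preconditioner such that $PA$ is an H-matrix. Then $\rho_\gamma(\widehat A)\le\rho_\gamma(\langle PA\rangle)$.*

*Proof.* The leading block of $PA$ is nonsingular, and block multiplication shows that its Schur complement is again $\widehat A$. Divide the rows of $PA$ by their diagonal entries to obtain $I-B$, where

$$B=\begin{bmatrix}E&F\\G&C\end{bmatrix}$$

and $E$ has order $k$. With $X=C+G(I-E)^{-1}F$, the matrix $I-X$ is a row scaling of $\widehat A$.

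Let $\rho_\gamma(\langle PA\rangle)<\lambda<1$. By Lemmas 2.6 and 2.3(a), there is $x=(x_1,x_2)>0$ with $|B|^{[\lambda]}x<x$. The first block row gives $x_1\ge\lambda^{-1}(I-|E|)^{-1}|F|x_2$. The second then gives

$$x_2>\left(|C|^{[\lambda]}+\lambda^{-1}|G|(I-|E|)^{-1}|F|\right)x_2\ge|X|^{[\lambda]}x_2.$$

In particular $I-X$ has positive diagonal, so the row scaling is positive. Also $(I-X)^{[\lambda]}x_2>0$. Lemma 2.6 now yields $\rho_\gamma(\widehat A)<\lambda$. □

The central estimate concerns the rank-one part of the fill-in that passes through a single eliminated unknown.

**Lemma 3.4.** *Let $X\ge0$ have diagonal entries at most $\delta<1$, and let the vectors $c,r\ge0$ satisfy $X':=X-cr^T\ge0$. Suppose that*

$$0<\eta<1,\qquad\rho(X^{[1-\eta]})<1,\qquad\nu:=1-\eta(1-\delta)\le\mu<1.$$

*Put $p=p(\mu)$ and $Y=p(X'_D+X'_L)+\mu^{-1}X'_U$. Then there is $y>0$ with*

$$pc+Yy<y,\qquad r^Ty\le\sigma(\mu,\nu).$$

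*Proof.* If $r=0$, apply the case $(c,r)=(0,e_1)$ and take a large multiple of the resulting $y$. So let $r\ne0$. After a positive diagonal similarity we may assume that $X^{[1-\eta]}\mathbf 1<\mathbf 1$. After rescaling $(c,r,y)$ to $(tc,r/t,ty)$ we may also assume that $\sum_i r_i=1$. Put

$$s_0=0,\quad s_i=r_1+\dots+r_i,\qquad h_i=x'_{ii},\quad l_i=\sum_{j<i}x'_{ij},\quad u_i=\sum_{j>i}x'_{ij},$$

$$\beta=\gamma(1-\nu),\quad\tau=\gamma\eta\delta,\quad g=\beta+\tau=\gamma\eta,\quad\nu_0=\nu-\tau,\quad\ell=\frac1{\mu p(\nu)}.$$

Then $\nu_0=1-\eta+(1-\gamma)\eta\delta>0$. From $\nu\le1-\beta$ and $\nu\le\mu$ we obtain

$$\frac{\nu_0}{1-g}\le\frac{\nu}{1-\beta}=\frac1{p(\nu)}\le\frac1p,\qquad\ell\le\frac1{1-\beta}\le\frac1{1-g}. \tag{3.3}$$

Row $i$ of $X^{[1-\eta]}\mathbf 1<\mathbf 1$, multiplied by $1-\eta$, is

$$(1-\eta)x_{ii}+(1-g)(l_i+c_is_{i-1})+u_i+c_i(1-s_i)<1-\eta.$$

For $0\le\theta\le1$, add to it $(1-\gamma)\eta+g\theta$ times the inequality $x_{ii}=h_i+c_ir_i\le\delta$. This gives

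$$(1-g+g\theta)h_i+(1-g)l_i+u_i+\bigl(1-g(s_i-\theta r_i)\bigr)c_i<\nu_0+\tau\theta. \tag{3.4}$$

Define

$$\varphi(s)=\max\left\{\frac1{1-gs},\ell\right\},\qquad y_i=\min_{0\le\theta\le1}p\,(\nu_0+\tau\theta)\,\varphi(s_i-\theta r_i)>0. \tag{3.5}$$

The function $\varphi$ is nondecreasing on $[0,1]$. Taking $\theta=0$ and using (3.3), we get

$$y_j\le p\nu_0\varphi(s_j)\le\frac{p\nu_0}{1-g}\le p\mu\ell. \tag{3.6}$$

Fix $i$, let $\theta$ attain the minimum in (3.5), and put $z=p\,\varphi(s_i-\theta r_i)$. We have four estimates.

- By the definition of $\varphi$, $\ p\le(1-g(s_i-\theta r_i))z$.
- For $j<i$, $\ py_j\le(1-g)z$. This follows from (3.6), $p\nu_0\le1-g$ and $s_j\le s_i-\theta r_i$.
- For $j>i$, $\ \mu^{-1}y_j\le p\ell\le z$, by (3.6).
- Finally, $py_i=p(\nu_0+\tau\theta)z\le(1-g+g\theta)z$. Indeed, the two coefficients of $z$ are affine in $\theta$, and (3.3) gives $p\nu_0\le1-g$ and $p\nu\le1$.

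Hence $(pc+Yy)_i$ is at most $z$ times the left side of (3.4), and so is less than $z(\nu_0+\tau\theta)=y_i$.

It remains to estimate $r^Ty$. For $0<x\le1$ let

$$J(x)=\int_0^1\frac{ds}{1-(1-x)s}=\left(\int_0^1x^s\,ds\right)^{-1}.$$

Then $J\ge1$, $J$ is nonincreasing, and $J(xx')\le J(x)J(x')$ by Lemma 2.5.

By (3.5), $y_i/(\nu_0+\tau\theta)\le p\,\varphi(s_i-\theta r_i)$ for every $\theta$. Integrate over $\theta$, multiply by $r_i$ and sum over $i$. With $J_*=J(1-\tau/\nu)$, the result is

$$\frac{J_*}{\nu}\,r^Ty\le p\int_0^1\varphi. \tag{3.7}$$

Since $1-g\ge(1-\beta)(1-\tau/\nu)$, we have $J(1-g)\le J(1-\beta)J_*$. Let $\varphi_0(s)=\max\{1/(1-\beta s),\ell\}$, so that $J(1-\beta)\le\int_0^1\varphi_0$. Then

$$\int_0^1\varphi\le\int_0^1\varphi_0+J(1-g)-J(1-\beta)\le\int_0^1\varphi_0+(J_*-1)J(1-\beta)\le J_*\int_0^1\varphi_0.$$

Together with (3.7), this gives $r^Ty\le p\nu\int_0^1\varphi_0=\sigma(\mu,\nu)$. □

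We can now prove the main theorem.

**Theorem 3.5.** *Let $A$ be an M-matrix with unit diagonal, let $P$ be an admissible $k$-column preconditioner, and let $0\le\gamma\le1$. Then*

$$1-\rho_\gamma(PA)\ \le\ 1-\rho_\gamma(\overline A)\ \le\ \frac{1-\Phi_{k,\gamma}(\rho_\gamma(A))}{d_k(A)}. \tag{3.8}$$

*Proof.* The first inequality follows from Lemma 3.3. Put $\mu=\rho_\gamma(A)<1$. The second inequality is trivial if $\mu=0$, so let $\mu>0$ and $p=p(\mu)$. Write

$$A=I-B,\qquad B=\begin{bmatrix}E&F\\G&C\end{bmatrix}\ge0,\qquad V=(I-E)^{-1},\qquad H=GVF,$$

where $E$ has order $k$. Then $\widehat A=I-X$ with $X=C+H$. With $\Delta=\det(I-E)\in(0,1]$ and $\delta=\max_ix_{ii}<1$, we have $d_k(A)=\Delta(1-\delta)$.

Suppose that the second inequality fails, and put $\eta=(1-\Phi(\mu))/d_k(A)$. Then $0<\eta<1$ and $\rho_\gamma(\widehat A)<1-\eta$, so $\rho(X^{[1-\eta]})<1$. The number $\nu=1-\eta(1-\delta)$ satisfies

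$$1-\nu=\frac{1-\Phi(\mu)}{\Delta},\qquad0<\nu\le\Phi(\mu)<\mu.$$

With $\varepsilon=1-\mu^k$, Lemma 3.1(b) and (3.2) give

$$0<\sigma(\mu,\nu)\le1-\varepsilon/\Delta. \tag{3.9}$$

Let

$$W_0=\begin{bmatrix}E&F\\pG&C^{[\mu]}\end{bmatrix},$$

and for $1\le m\le k$ let $W_m$ be $W_0$ with row $m$ multiplied by $\mu^{-k}$. We claim that $\rho(W_m)<1$. Multiplying row $m$ of $I-W_m$ by $\mu^k$ gives

$$Z_m=I-W_0-\varepsilon e_me_m^T,$$

so it suffices to show that $Z_m$ is an M-matrix.

Put $v=e_m^TVe_m$. By Cramer's rule and Lemma 2.3(d), $0<v\le1/\Delta$. Hence (3.9) gives

$$0<\sigma(\mu,\nu)\le1-\varepsilon v. \tag{3.10}$$

The leading block of $Z_m$ therefore has the nonnegative inverse

$$V+\frac{\varepsilon}{1-\varepsilon v}Ve_me_m^TV,$$

and so is an M-matrix. With $c=GVe_m/v$ and $r^T=e_m^TVF$, its Schur complement is the Z-matrix

$$\widehat Z_m=I-C^{[\mu]}-p(H-cr^T)-\frac{p}{1-\varepsilon v}\,cr^T.$$

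The matrix $V-Ve_me_m^TV/v$ is obtained by deleting row and column $m$ of $I-E$, inverting, and inserting a zero row and column. It is therefore nonnegative, and $H-cr^T\ge0$.

Thus Lemma 3.4 applies to $X,c,r$. Its matrix $Y$ satisfies $Y\ge C^{[\mu]}+p(H-cr^T)$, because $p\le1/\mu$. For its vector $y$, (3.10) yields

$$\widehat Z_my\ge y-Yy-\frac{r^Ty}{1-\varepsilon v}\,pc\ge y-Yy-pc>0.$$

The claim follows from Lemma 2.3(a) and (c).

The entrywise geometric mean of $W_1,\dots,W_k$ is $W_0$ with each of its first $k$ rows multiplied by $1/\mu$. This matrix is at least $B^{[\mu]}$. By Lemma 2.4, $\rho(B^{[\mu]})<1$. Lemma 2.6 then gives $\rho_\gamma(A)<\mu$, a contradiction. □

**Corollary 3.6.** *Under the assumptions of Theorem 3.5, the inequalities (1.6) hold for every $0<\omega\le1$.*

*Proof.* Let $\mu=\rho_\gamma(A)$. By (2.1), Theorem 3.5 and Lemma 3.2,

$$d_k(A)(1-\tilde\rho)\le\omega(1-\mu^K).$$

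By convexity, $\rho^K=(1-\omega+\omega\mu)^K\le1-\omega+\omega\mu^K$. Hence $\omega(1-\mu^K)\le1-\rho^K\le K(1-\rho)$. □

## 4. Sharpness of the Bounds

In the extremal matrices, the eliminated unknowns form a path $1\to2\to\dots\to k$. Let $E$ be the $k\times k$ matrix with ones on the superdiagonal and zeros elsewhere. For a strictly upper triangular $C\ge0$ of order $N$ and vectors $c,r\ge0$, put

$$A(C,c,r)=I-\begin{bmatrix}E&e_kr^T\\ce_1^T&C\end{bmatrix}. \tag{4.1}$$

**Lemma 4.1.** *For $A=A(C,c,r)$ we have $\widehat A=I-C-cr^T$ and $d_k(A)=1-\max_ic_ir_i$. For $0<\lambda\le1$, $\rho_\gamma(A)<\lambda$ holds if and only if*

$$w(\lambda):=p(\lambda)\lambda^{-k}\,r^T(I-\lambda^{-1}C)^{-1}c<1.$$

*Proof.* The leading block of $A^{[\lambda]}$ is an M-matrix of determinant $1$, and its Schur complement is $(I-\lambda^{-1}C)-p(\lambda)\lambda^{-k}cr^T$. Taking $\lambda=1$ gives the two formulas. The equivalence follows from Lemmas 2.3(b), 2.3(c) and 2.6. □

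Given $N\ge2$, $0\le j<N$ and $0<\nu<1$, let

$$R_i=\frac{p(\nu)(i-1)+1+\nu^{-1}(N-i)}{N}\ge1,\qquad i=1,\dots,N.$$

Denote by $A_{N,j,\nu}$ the matrix (4.1) with

$$r=\frac1N\mathbf 1,\qquad C=\nu\sum_{i\le j}e_ie_N^T,\qquad c_i=\begin{cases}0,&i\le j,\\1/R_i,&i>j.\end{cases} \tag{4.2}$$

Thus the first $j$ remaining equations involve the last unknown instead of the first.

The matrix $X=C+cr^T$ is irreducible, and $X^{[\nu]}\mathbf 1=\mathbf 1$. By the Perron-Frobenius theorem, $\rho(X^{[\lambda]})<1$ for $\nu<\lambda\le1$. Hence $A_{N,j,\nu}$ is an M-matrix, and

$$\rho_\gamma(\overline A_{N,j,\nu})=\nu,\qquad d_k(A_{N,j,\nu})\ge1-\frac1N. \tag{4.3}$$

By Lemma 4.1, $\rho_\gamma(A_{N,j,\nu})$ is the unique root of $w(\lambda)=1$, where

$$w(\lambda)=\frac{p(\lambda)}{N\lambda^k}\left(\frac{j\nu}{\lambda R_N}+\sum_{i>j}\frac1{R_i}\right) \tag{4.4}$$

is strictly decreasing.

**Theorem 4.2.** *Let $k\ge1$, $0\le\gamma\le1$, $0<\mu<1$ and $\tilde\mu\ge0$. The following are equivalent.*

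(a) *$\Phi_{k,\gamma}(\mu)\le\tilde\mu\le\mu$.*

(b) *There is a sequence of M-matrices $A_N$, of unrestricted orders, with unit diagonal and all off-diagonal entries negative, such that*

$$d_k(A_N)\to1,\qquad\rho_\gamma(A_N)\to\mu,\qquad\rho_\gamma(\overline A_N)\to\tilde\mu.$$

*Proof.* Assume (b). The lower bound in (a) follows from Theorem 3.5 and the continuity of $\Phi$. The upper bound follows from Lemma 3.3 with $P=I$.

Assume (a), and put $\nu=\Phi(\mu)$. The first entry of the maximum in (3.1) is nondecreasing in $s$. At $s=1$ it exceeds the second entry, because $\nu<\mu$. Hence there is $a\in[0,1)$ such that the maximum equals the second entry for $s<a$ and the first for $s>a$.

Consider $A_{N,j,\nu}$ with $j=\lfloor aN\rfloor$. Uniformly in $i$,

$$R_i=\nu^{-1}\bigl(1-\gamma(1-\nu)i/N\bigr)+O(1/N).$$

So, as $N\to\infty$, the function (4.4) converges pointwise to

$$w_\infty(\lambda)=\frac{p(\lambda)\nu}{\lambda^k}\left(\frac{a}{\lambda p(\nu)}+\int_a^1\frac{ds}{1-\gamma(1-\nu)s}\right).$$

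This function is strictly decreasing, and $w_\infty(\mu)=\mu^{-k}\sigma(\mu,\nu)=1$. Therefore $\rho_\gamma(A_{N,j,\nu})\to\mu$.

Next append, as a trailing direct summand, the $2\times2$ M-matrix with unit diagonal and both off-diagonal entries equal to $-\sqrt{\tilde\mu/p(\tilde\mu)}$. By Lemma 2.6, its value of $\rho_\gamma$ is $\tilde\mu$. The direct sum has the same $d_k$, which tends to $1$ by (4.3). Its values of $\rho_\gamma$ before and after elimination tend to $\max\{\mu,\tilde\mu\}=\mu$ and $\max\{\nu,\tilde\mu\}=\tilde\mu$.

Finally, subtract a sufficiently small $\varepsilon_N>0$ from every off-diagonal entry. By continuity, this preserves the M-matrix property and the three limits. □

**Corollary 4.3.** *Let $k\ge1$, $0\le\gamma\le1$, $0<\omega\le1$ and $0<d_0<1$. Then*

$$\sup\ d_k(A)\,\frac{1-\tilde\rho}{1-\rho}=K_k(\gamma),$$

*where the supremum is over irreducible M-matrices $A$ of all orders, with unit diagonal and $d_k(A)\ge d_0$, and over admissible $k$-column preconditioners. In particular, neither bound on $1-\tilde\rho$ in (1.6) holds with a smaller $K$.*

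*Proof.* Corollary 3.6 gives the upper bound. By (2.1), the quotient does not depend on $\omega$. By Theorem 4.2, the supremum is at least $(1-\Phi(\mu))/(1-\mu)$ for every $\mu\in(0,1)$. Let $\mu\to1$ and use Lemma 3.2. □

For $k=1$, the matrices in Theorem 4.2(b) satisfy the hypotheses on $A$ in [6, Theorems 3.3 and 3.4]. By continuity, the same limits are reached by (1.3) with weights $\alpha_i<1$ close enough to $1$. The constant is therefore sharp within the setting of [6].

The dependence on $d_k(A)$ is also exact in the following cases.

**Theorem 4.4.**

(a) *For $\gamma=0$, every $k\ge1$ and every $d\in(0,1)$, there is an irreducible M-matrix with unit diagonal and $d_k(A)=d$ for which the second inequality in (3.8) is an equality.*

(b) *Let $0\le\gamma\le1/2$, $0<\omega\le1$, and let $N\ge2$ be an integer. Over all M-matrices with unit diagonal and $\max_{i\ge2}a_{i1}a_{1i}\le1/N$, and all preconditioners (1.3),*

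$$\sup\frac{1-\tilde\rho}{1-\rho}=\frac{2N}{N-1}.$$

*Proof.* (a) Put $\delta=1-d$ and take $A=A(0,\delta\mathbf 1,\mathbf 1)$, with any $N\ge1$ such that $N\delta<1$. Lemma 4.1 gives $\rho_0(A)^{k+1}=N\delta$ and $\widehat A=I-\delta\mathbf 1\mathbf 1^T$. Hence

$$1-\rho_0(\overline A)=1-\frac{(N-1)\delta}{1-\delta}=\frac{1-\rho_0(A)^{k+1}}{d}.$$

(b) For the moment let $k$, $\gamma$ and $j$ be arbitrary, and put $\xi_i=((1-\gamma)(i-1)+N-i)/N$. As a function of $(\lambda,\nu)$, the expression (4.4) is smooth near $(1,1)$ and equals $1$ there. Its partial derivatives at that point are

$$\partial_\lambda w=-\left(k+1-\gamma+\frac jN\right),\qquad\partial_\nu w=\frac1N\Bigl(j(1+\xi_N)+\sum_{i>j}\xi_i\Bigr).$$

By the implicit function theorem and (4.3),

$$\lim_{\nu\to1}\frac{1-\rho_\gamma(\overline A_{N,j,\nu})}{1-\rho_\gamma(A_{N,j,\nu})}=\frac{N(k+1-\gamma)+j}{j(1+\xi_N)+\sum_{i>j}\xi_i}. \tag{4.5}$$

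For $k=1$ and $j=0$ this equals $2N/(N-1)$. The matching upper bound is (1.6) with $K=2$. □

## 5. Consequences for H-Matrices

Weights $\alpha_i>1$ destroy the sign pattern of $PA$ when $a_{i1}\ne0$, and Theorem 3.5 then says nothing about $\tilde\rho$. Liu and Chen [6, Section 4] handle such weights by showing that $PA$ remains an H-matrix for a range of weights. They then use the estimate of Frommer and Szyld [13],

$$\tilde\rho\le\rho\bigl(\langle\widetilde M\rangle^{-1}|\widetilde N|\bigr)<1,$$

where $PA=\widetilde M-\widetilde N$ is the AOR splitting. The majorant in this estimate obeys our bound for any real weights.

**Theorem 5.1.** *Let $A$ be an M-matrix with unit diagonal, and let $P$ be a $k$-column preconditioner such that $PA$ is an H-matrix. If $0\le\gamma\le\omega\le1$ and $\omega\neq0$, then*

$$\rho\bigl(\langle\widetilde M\rangle^{-1}|\widetilde N|\bigr)\ge1-\frac{1-\rho^K}{d_k(A)}.$$

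*Proof.* For these parameters, $\langle\widetilde M\rangle^{-1}|\widetilde N|=T_{\gamma,\omega}(\langle PA\rangle)$. By Lemma 3.3 and (2.1), its spectral radius is at least $\rho(T_{\gamma,\omega}(\overline A))$. Apply Corollary 3.6 to complete elimination. □

The assumption that $A$ itself is an M-matrix is needed in (1.6).

**Example 5.2.** Let $k=1$ and $A=I-B$, where

$$B=\begin{bmatrix}0&\mathbf 1^T\\\delta\mathbf 1&-\delta(\mathbf 1\mathbf 1^T-I)\end{bmatrix}$$

has order $N+1$ and $0<\delta<1/(2N-1)$. The matrix $B$ is similar to $-|B|$ through $\operatorname{diag}(-1,1,\dots,1)$. So $\rho(B)=\rho(|B|)$ is the positive root of $\lambda^2-(N-1)\delta\lambda-N\delta$. This root is less than $1$, so $A$ is an H-matrix, and it tends to $1$ as $\delta\to1/(2N-1)$.

On the other hand, $\widehat A=(1-\delta)I$, so the Jacobi matrix of $\overline A$ is nilpotent. Thus $\tilde\rho=0$, while $\rho$ and $d_1(A)=1-\delta$ can both be arbitrarily close to $1$.

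## 6. Numerical Examples

**Example 6.1.** For the Gauss-Seidel method, the limit (4.5) is

$$\frac{2N(kN+j)}{2Nj+(N-j)(N-j-1)}.$$

Table 1 compares it with the upper bound $K_k(1)\,N/(N-1)$ given by (1.6) and (4.3).

*Table 1: The ratio $(1-\tilde\rho)/(1-\rho)$ for $A_{N,j,\nu}$ as $\nu\to1$, with $\gamma=1$.*

| $k$ | $N$ | $j$ | Limit (4.5) | Upper bound | $K_k(1)$ |
|---|---|---|---|---|---|
| 1 | 10 | 3 | 2.5490 | 2.6825 | 2.4142 |
| 1 | 100 | 41 | 2.4264 | 2.4386 | 2.4142 |
| 1 | 1000 | 414 | 2.4154 | 2.4166 | 2.4142 |
| 2 | 100 | 23 | 4.2671 | 4.2789 | 4.2361 |
| 3 | 100 | 16 | 6.2131 | 6.2245 | 6.1623 |

The gap between the limit and the bound closes as $N\to\infty$ with $j/N\to\sqrt{k^2+1}-k$. We have not determined the exact supremum for the Gauss-Seidel method at a fixed value $d_k(A)<1$.

**Example 6.2.** The bound can be used to check computed spectral radii. Example 5.1 of [6] is a Toeplitz matrix with off-diagonal entries $c_1=-2/n$, $c_2=-1/(n+1)$ and $c_3=-1/(n+2)$, where we have supplied the parentheses needed to make it a Z-matrix. Each product $a_{i1}a_{1i}$, $i\ge2$, equals $c_1c_3$ or $c_2^2$. Hence $d_1(A)\ge3/4$ for every $n\ge2$.

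For $\omega=0.4$ and $\gamma=0.1$, Table 1 of [6] lists $\rho=0.9983$ and $\tilde\rho=0.9840$. If $\rho<1$, then $A$ is an M-matrix by (2.1) and Lemma 2.6. With the listed $\rho$, and allowing for rounding, (1.6) gives

$$\tilde\rho\ge1-\tfrac83(1-\rho)>0.995.$$

The two listed values therefore cannot both belong to the stated matrix and preconditioner. This does not affect the comparison theorems of [6].
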